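# System-Wide Wasserstein Chance Constraints with an Application to Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power system is safe only if all generators and lines respect their limits at the same time. This joint chance constraint is non-convex. Convex models of optimal power flow (OPF) usually split it into one constraint per component, losing a factor in risk that grows with the network. We show that this loss is avoidable, because under automatic generation control the decisions multiply a single random variable, the total imbalance. For any log-concave distribution, and any Wasserstein ball around it, the system-wide constraint is convex up to an absolute constant factor in risk. For a Gaussian distribution without ambiguity, the best factor is exactly 3. We then construct a hierarchy that reaches accuracy $\eta$ in risk with $\exp(\tilde O(\eta^{-1/4}))$ convex programs without ambiguity and $\exp(\tilde O(\eta^{-1/2}))$ with it, whatever the size of the network. For Gaussian references, this gives a randomized polynomial-time approximation scheme. Both exponents are optimal: unconditionally for the number of convex programs, and under the randomized Exponential Time Hypothesis for the running time.

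## I. Introduction

Let $x\in\mathbb R^n$ be a decision and $\tilde\xi\in\mathbb R^m$ a random vector. A joint chance constraint requires

$$\mathbb P\big[A_i(x)^\top\tilde\xi\le b_i(x),\ \forall i\in[q]\big]\ge 1-\epsilon, \tag{CC}$$

where $A_i$ and $b_i$ are affine. Its feasible region is convex when $\mathbb P$ is log-concave and the $A_i$ are constant [1]. It is also convex for a two-sided Gaussian constraint, in which $q=2$, $A_2=-A_1$ and $\epsilon\le1/2$ [2]. In general it is far from convex. For example, take the rows $x_i\tilde\xi_i\le\Phi^{-1}(1-\epsilon)x_i$ with independent standard Gaussians. Every unit coordinate vector is feasible, but their average fails with probability $1-(1-\epsilon)^q$.

In this paper, we allow any number of rows of the form

$$A_i(x)=t_i+a_i(x)\,e, \tag{1}$$

where $t_i,e\in\mathbb R^m$ are fixed and each $a_i$ is a scalar affine function. All generation and transmission limits in DC OPF with adjustable participation factors [3] have this form, with $e^\top\tilde\xi$ the total forecast error (see Section V).

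To guard against a misspecified $\mathbb P$, let $\mathcal P$ be the set of distributions on $\mathbb R^m$ within type-1 Wasserstein distance $\delta\ge0$ of $\mathbb P$. The transport cost is an arbitrary norm $\|\cdot\|$. We study the worst-case risk and its level sets,

$$R(x):=\sup_{\mathbb Q\in\mathcal P}\mathbb Q\big[\exists i: A_i(x)^\top\tilde\xi>b_i(x)\big],\qquad \mathcal Z(\epsilon):=\{x:R(x)\le\epsilon\}.$$

Shen and Jiang extended both convexity results above to Wasserstein balls. They treated constant $A_i$ in [4]. In [5], our starting point, they treated two-sided constraints with a Gaussian reference and its Mahalanobis norm. Their OPF model imposes one two-sided constraint per generator and per line, and so certifies the whole system only through the union bound.

Work on the joint constraint itself falls into three groups. Refined union bounds [6] and conditional value-at-risk [7] give conservative approximations. Smoothing [8] and sequential convex approximation [9] find stationary points. Sample-based models lead to mixed-integer programs [10], [11], and [11] uses structure (1) to derive valid inequalities. To our knowledge, no polynomial-time method was known whose loss in risk is bounded independently of the network.

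Throughout, set $d:=1$ if $\delta=0$ and $d:=2$ if $\delta>0$. Our main results are as follows.

1. For log-concave $\mathbb P$, an explicit convex set lies between $\mathcal Z(\epsilon)$ and $\mathcal Z(7\epsilon)$. For Gaussian $\mathbb P$ the factor is 4. It is 3 if also $\delta=0$, and 3 is sharp.
2. The risk $R$ is uniformly within $\eta$ of a minimum of $\exp(\tilde O(\eta^{-d/4}))$ explicit convex functions, independently of $n$, $m$ and $q$. For Gaussian $\mathbb P$, it can be minimized globally over a polytope to accuracy $\eta$ in time $\exp(\tilde O(\eta^{-d/4}))$ times a fixed polynomial.
3. The exponent $d/4$ is optimal for both values of $d$.

Section II proves the constant-factor result, Section III constructs the hierarchy, and Section IV proves the lower bounds. Section V applies the results to OPF.

*Notation.* We write $\|\cdot\|_*$ for the dual norm, $\Phi$ for the standard Gaussian distribution function, and $t^+:=\max\{t,0\}$. The symbol $\tilde O$ hides powers of $\log(1/\eta)$.

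## II. Near-Convexity of $\mathcal Z$

**Assumption 1.** (a) The rows have the form (1). (b) $\mathbb P$ has a log-concave density on the affine hull of its support. (c) $\mathbb P$ has mean zero, and $\tilde\omega:=e^\top\tilde\xi$ has variance in $[1,4]$.

If $\tilde\omega$ is not constant, (c) is obtained by translating $\tilde\xi$ and rescaling $e$. It implies that the density $g$ of $\tilde\omega$ satisfies $g\le1$, and that $\mathbb P[|\tilde\omega|>t]\le \exp(1-t/2)$ [12, Section 5].

For $s\ge0$, define the tightened safe set and its failure probability:

$$S(x,s):=\{\xi:A_i(x)^\top\xi+s\|A_i(x)\|_*\le b_i(x),\ \forall i\},\qquad r(x,s):=\mathbb P[\tilde\xi\notin S(x,s)].$$

The next lemma restates known facts (cf. [10], [13]).

**Lemma 1.** *If $\delta>0$, then $R(x)=\inf_{\tau>0}R_\tau(x)$, where*

$$R_\tau(x):=\frac\delta\tau+\int_0^1r(x,\tau u)\,du.$$

*For every $\delta\ge0$ and $\epsilon\in(0,1)$, $R(x)\le\epsilon$ implies $r(x,\delta/\epsilon)\le\epsilon$.*

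*Proof.* Let $\Delta(\xi)$ be the distance from $\xi$ to the complement of $S(x,0)$. Strong duality [13, Theorem 1] gives

$$R(x)=\inf_{\tau>0}\big\{\delta/\tau+\mathbb E(1-\Delta(\tilde\xi)/\tau)^+\big\}.$$

For $s>0$, we have $\Delta(\xi)\ge s$ exactly when $\xi\in S(x,s)$. Hence $r(x,s)=\mathbb P[\Delta<s]$, and the first claim follows.

The second claim is trivial if $\delta=0$. If $\delta>0$ and $r(x,\delta/\epsilon)>\epsilon$, then $r(x,s)>\epsilon$ for some $0<s<\delta/\epsilon$. For every $\tau$ we have $R_\tau(x)\ge\min\{\delta/s,r(x,s)\}$, so $R(x)>\epsilon$. ∎

We now condition on $\tilde\omega$. Write $\tilde\xi=v\tilde\omega+\tilde\zeta$ with $v:=\mathbb E[\tilde\omega\tilde\xi]/\mathbb E[\tilde\omega^2]$, so that $e^\top\tilde\zeta=0$. Let $p(\omega,\zeta)$ be the log-concave joint density, with $\zeta$ ranging over the span of its support. Define

$$f(x,\omega,s):=\int p(\omega,\zeta)\,\mathbf 1\{v\omega+\zeta\in S(x,s)\}\,d\zeta,\qquad F(x,\omega,s):=\frac{f(x,\omega,s)}{g(\omega)},$$

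the latter where $g>0$. Thus $F$ is the conditional probability of safety, $0\le f\le g\le1$, and $\int f\,d\omega=1-r(x,s)$.

**Lemma 2.** *Under Assumption 1, $f$ is log-concave in $x$ for fixed $(\omega,s)$, and in $(\omega,s)$ for fixed $x$. If $\mathbb P$ is Gaussian, then $F$ is also log-concave in $\omega$.*

*Proof.* Let $\nu_i(a):=\|t_i+ae\|_*$, a convex function. The condition $v\omega+\zeta\in S(x,s)$ reads

$$t_i^\top(v\omega+\zeta)+a_i(x)\,\omega+s\,\nu_i(a_i(x))\le b_i(x),\quad\forall i. \tag{2}$$

This is convex in $(x,\zeta)$ for fixed $(\omega,s)$, and in $(\omega,s,\zeta)$ for fixed $x$. Marginals of log-concave functions are log-concave [1], which proves the claims on $f$. In the Gaussian case $\tilde\zeta$ is independent of $\tilde\omega$, so the same argument applies to $F$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds. Let $(\kappa,\gamma):=(1,1)$ if $\mathbb P$ is Gaussian and $(\kappa,\gamma):=(3/2,3)$ otherwise, and let $c:=2\kappa+\gamma+d-1$. For $\epsilon\in(0,1/c)$, choose $\ell,u$ with $\mathbb P[\tilde\omega<\ell]=\mathbb P[\tilde\omega>u]=\kappa\epsilon$, and define*

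$$\hat{\mathcal Z}(\epsilon):=\Big\{x:\ -\int_\ell^u g(\omega)\log F(x,\omega,\delta/\epsilon)\,d\omega\le\gamma\epsilon\Big\}.$$

*Then $\hat{\mathcal Z}(\epsilon)$ is convex and*

$$\mathcal Z(\epsilon)\subseteq\hat{\mathcal Z}(\epsilon)\subseteq\mathcal Z(c\epsilon).$$

*In addition, for every $\epsilon\in(0,1/3)$ and $c'<3-2\epsilon$, there is a Gaussian instance with $\delta=0$ in which no convex set lies between $\mathcal Z(\epsilon)$ and $\mathcal Z(c'\epsilon)$.*

*Proof.* First, convexity follows from Lemma 2. If $x\in\hat{\mathcal Z}(\epsilon)$, then $1-F\le-\log F$ gives $r(x,\delta/\epsilon)\le(2\kappa+\gamma)\epsilon$. This is the second inclusion when $\delta=0$. When $\delta>0$, use $R(x)\le R_{\delta/\epsilon}(x)\le\epsilon+r(x,\delta/\epsilon)$.

Second, let $x\in\mathcal Z(\epsilon)$ and suppress the arguments $x$ and $\delta/\epsilon$. Lemma 1 gives

$$\int(1-F)\,g\,d\omega\le\epsilon. \tag{3}$$

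Suppose that $\mathbb P$ is Gaussian. By log-concavity, $F$ attains its minimum $\phi$ over $[\ell,u]$ at an endpoint. The interval $\{F>\phi\}$ omits that endpoint, and hence omits one of the two tails outside $[\ell,u]$. That tail contributes at least $\epsilon(1-\phi)$ to (3), so

$$\int_\ell^u(1-F)\,g\,d\omega\le\epsilon\phi.$$

If $\phi>0$, then $-\log F\le(1-F)/\phi$ on $[\ell,u]$. If $\phi=0$, then $F=1$ almost everywhere on $[\ell,u]$. In both cases $x\in\hat{\mathcal Z}(\epsilon)$.

Third, let $\mathbb P$ be log-concave. We claim that $F\ge1/10$ on $[\ell,u]$. Suppose that $F(\omega_0)<1/10$ for some $\omega_0\in[\ell,u]$. Since $f$ is log-concave, $f\le f(\omega_0)$ on one side of $\omega_0$, say the left. The distribution function $G$ of $\tilde\omega$ is log-concave, so $g/G$ is nonincreasing. Hence $F(\omega)\le G(\omega_0)/(10G(\omega))$ for almost every $\omega\le\omega_0$ in the support. Then (3) gives

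$$\epsilon\ge G(\omega_0)\int_0^1\Big(1-\frac1{10t}\Big)^+dt\ge\frac{3\epsilon}2\cdot\frac{9-\log10}{10}>\epsilon,$$

a contradiction. Since $-\log t\le3(1-t)$ on $[1/10,1]$, inequality (3) yields $x\in\hat{\mathcal Z}(\epsilon)$.

Finally, take independent standard Gaussians $\tilde\omega,\tilde\zeta$, a number $z$ with $\beta:=1-\Phi(z)<\epsilon$, and the rows

$$x_1\tilde\omega\le zx_1,\qquad -x_2\tilde\omega\le zx_2,\qquad\tilde\zeta\le x_3.$$

For large $K$, the points $(0,0,z)$, $(1,0,K)$ and $(0,1,K)$ belong to $\mathcal Z(\epsilon)$. Combine them with weights $1-2\lambda,\lambda,\lambda$. As $\lambda\downarrow0$, the risk tends to $1-(1-2\beta)(1-\beta)=3\beta-2\beta^2$. This exceeds $c'\epsilon$ when $\beta$ is close to $\epsilon$. ∎

## III. Tight Approximation of $\mathcal Z$

To improve on Theorem 1, we must use several convex sets. By Lemma 1, we need to approximate an integral of functions that are log-concave in $x$. We linearize each of them in $\log f$ around a weight $w$, using

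$$0\le f-w-w\log(f/w)\le(f-w)^2/f. \tag{4}$$

The first inequality holds for all $f,w\ge0$ and the second for $0\le w\le f$. Here $w\log(f/w):=0$ if $w=0$, and $0/0:=0$. Both follow from $1-1/t\le\log t\le t-1$.

The error in (4) is quadratic, and $f$ is log-concave in the $d$ integration variables. We will therefore need only a short list of weight functions. Its length agrees, up to logarithms in the exponent, with the Hellinger bracketing bounds of Kim and Samworth [14] for log-concave densities. We give a direct construction because we need to enumerate the list.

Fix a level $k\ge1$, and put $\theta:=2^{-k}$ and $M:=4^k$. Let $\Gamma:=\{1/M,\dots,1\}^d$, and let $\langle\cdot\rangle$ denote the average over $\Gamma$. All implied constants in this section are absolute.

### A. Polyhedral inner approximation of a convex set

We use an anisotropic version of the Bronshtein–Ivanov construction [15]. For $\lambda\in[\theta,1]$, define the box

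$$Q_\lambda:=[-\theta^2/\lambda,\theta^2/\lambda]^d\times[-\lambda,\lambda].$$

**Lemma 3.** *Every nonempty compact convex set $B\subseteq[0,1]^{d+1}$ has a subset $V$ of $O(kM^{d/4})$ points such that $B\subseteq\operatorname{conv}V+Q_\lambda$ for all $\lambda\in[\theta,1]$.*

*Proof.* First, for each $\sigma\in\{1,1/2,\dots,\theta\}$, let $B_\sigma$ be the image of $B$ under $(z,y)\mapsto(z,\sigma y)$. Let $D_\sigma$ be the part of the boundary of $[-2,2]^{d+1}$ whose last coordinate lies in $[-4\sigma,4\sigma]$. Put $h:=\sqrt{\theta\sigma}\le\sigma$. Then $D_\sigma$ has a Euclidean $h$-net of size

$$O(\sigma h^{-d})=O(\theta^{-d/2}\sigma^{1-d/2})=O(M^{d/4}),$$

because $d\le2$. Project each net point onto $B_\sigma$ and map it back to $B$. Let $V$ collect these points over all $\sigma$.

Second, fix a direction $(a,a_0)\in\mathbb R^d\times\mathbb R$ with $\|(a,a_0)\|_\infty=1$. Choose the smallest listed $\sigma$ with $\sigma^2\ge|a_0|$. Then $\nu:=(a,a_0/\sigma)$ satisfies $\|\nu\|_\infty=1$ and $|\nu_{d+1}|\le\sigma$. Let $b$ maximize $\nu^\top b$ over $B_\sigma$. For some $t\in[1,3]$, the point $b+t\nu$ lies in $D_\sigma$. Let $y$ be a net point within distance $h$ of it, and let $b'$ be the projection of $y$. Since $(y-b')^\top(b-b')\le0$,

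$$t\,\nu^\top(b-b')\le(t\nu-y+b')^\top(b-b')\le\tfrac14\|b+t\nu-y\|_2^2\le\theta\sigma.$$

Thus the support functions of $B$ and $\operatorname{conv}V$ differ by at most $\theta\sigma$ at $(a,a_0)$.

Finally, the support function of $Q_\lambda$ at $(a,a_0)$ is $\theta^2\|a\|_1/\lambda+\lambda|a_0|$. If $|a_0|=1$, this is at least $\theta$. Otherwise $\|a\|_1\ge1$, and it is at least $\max\{\theta^2,2\theta\sqrt{|a_0|}\}$. By minimality, either $\sigma=\theta$ or $\sigma<2\sqrt{|a_0|}$. So in every case it is at least $\theta\sigma$. ∎

### B. Approximation error induced by the weights

**Definition 1.** Let $\Lambda:=\{0,1/M,\dots,1\}^{d+1}$. For $Y\subseteq\Lambda$ and $z\in\Gamma$, put

$$w_Y(z):=\max\big\{\lfloor M^{1-y}\rfloor/M:\ (z,y)\in\Lambda\cap\operatorname{conv}Y\big\},$$

with $\max\emptyset:=0$. Let $\mathcal W$ consist of all $w_Y$ for which $|Y|$ is at most $d+2$ times the bound in Lemma 3.

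Thus $\log|\mathcal W|=O(k^2M^{d/4})$, and each $w_Y$ is computable in time polynomial in $M$.

**Proposition 1.** *For every log-concave $f:[0,1]^d\to[0,1]$, some $w\in\mathcal W$ satisfies $w\le f$ on $\Gamma$ and*

$$\langle(f-w)^2/f\rangle=O(k^2/M).$$

*Proof.* First, the set $E:=\{(z,y)\in[0,1]^{d+1}:f(z)\ge M^{-y}\}$ is convex. Apply Lemma 3 to $B:=\operatorname{conv}(E\cap\Lambda)$. By Carathéodory's theorem, $V\subseteq\operatorname{conv}Y$ for some $Y\subseteq E\cap\Lambda$ with $|Y|\le(d+2)|V|$. If $B$ is empty, take $Y=\emptyset$. Then $w:=w_Y$ belongs to $\mathcal W$, and $w\le f$.

Second, extend $f$ by zero outside the cube. For $\lambda\in[\theta,1]$, define

$$f_\lambda(z):=\inf\{f(z'):\|z'-z\|_\infty\le2\theta^2/\lambda\}.$$

For $t>0$, the set $\{f_\lambda\ge t\}$ arises from the convex set $\{f\ge t\}$ by eroding one coordinate at a time. On each line parallel to that coordinate, an erosion removes at most two intervals of length $2\theta^2/\lambda$. Counting grid points and integrating over $t$ gives

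$$\langle f-f_\lambda\rangle\le2d\,(2\theta^2/\lambda+1/M)\le12\theta^2/\lambda. \tag{5}$$

Third, we claim that

$$w\ge M^{-5\lambda}f_\lambda-1/M\quad\text{on }\Gamma. \tag{6}$$

Write $f_\lambda(z)=M^{-y_0}$ with $y_0\in[0,\infty]$. If $y_0>1-5\lambda$, the right side of (6) is negative. Otherwise, choose a multiple $y$ of $1/M$ in $[y_0+2\lambda,y_0+3\lambda]$. Then $(z,y)+2Q_\lambda\subseteq E$. All half-widths of $Q_\lambda$ are at least $1/M$, so a box with corners in $\Lambda$ lies between $(z,y)+Q_\lambda$ and $(z,y)+2Q_\lambda$. Therefore

$$(z,y)+Q_\lambda\subseteq B\subseteq\operatorname{conv}Y+Q_\lambda.$$

Comparing support functions gives $(z,y)\in\operatorname{conv}Y$, which proves (6).

Finally, let $D:=(f-w-1/M)^+/f\in[0,1]$ and $H:=10\log M$. By (6),

$$fD\le f-f_\lambda+H\lambda f/2.$$

On $\{H\lambda<D\le2H\lambda\}$, this implies $fD\le2(f-f_\lambda)$, and hence $fD^2\le4H\lambda(f-f_\lambda)$. By (5), this set contributes at most $48H\theta^2$ to $\langle fD^2\rangle$. The sets with $\lambda=\theta,2\theta,\dots,1$ cover $\{D>H\theta\}$, and the remaining points contribute at most $H^2\theta^2$. Thus $\langle fD^2\rangle=O(k^2/M)$. It remains to note that $(f-w)^2/f\le fD^2+2/M$. ∎

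### C. Approximation bound of the hierarchy

If $\delta>0$, let $\mathcal T:=\{\delta M/j:j\in[M]\}$. If $\delta=0$, let $\mathcal T:=\{0\}$, with the conventions $R_0:=R$ and $\delta/\tau=\tau z_2=0$. For $z\in[0,1]^d$, put

$$f_\tau(x,z):=f\big(x,\,4k(2z_1-1),\,\tau z_2\big).$$

For $(\tau,w)\in\mathcal T\times\mathcal W$, define

$$U_{\tau,w}(x):=1+\frac\delta\tau+\frac{19k}M-8k\Big\langle w+w\log\frac{f_\tau(x,\cdot)}w\Big\rangle.$$

**Theorem 2.** *Suppose that Assumption 1 holds. Each $U_{\tau,w}:\mathbb R^n\to(-\infty,\infty]$ is convex, and*

$$R(x)\le\min_{\tau,w}U_{\tau,w}(x)\le R(x)+O(k^34^{-k}),\quad\forall x. \tag{7}$$

*Consequently, for every $\eta\in(0,1/2)$, there is a level with*

$$N:=|\mathcal T||\mathcal W|\le\exp\big(O(\eta^{-d/4}\log^4(1/\eta))\big)$$

*at which, for all $\epsilon$,*

$$\mathcal Z(\epsilon-\eta)\subseteq\bigcup_{\tau,w}\{x:U_{\tau,w}(x)\le\epsilon\}\subseteq\mathcal Z(\epsilon).$$

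*Proof.* Convexity follows from Lemma 2. For a log-concave function from $[0,1]$ to $[0,1]$, the integral and the grid average differ by at most $1/M$, since its superlevel sets are intervals. Apply this in each coordinate, and use $\mathbb P[|\tilde\omega|>4k]\le3/M$. We obtain

$$\Big|R_\tau(x)-\Big(1+\frac\delta\tau-8k\langle f_\tau(x,\cdot)\rangle\Big)\Big|\le\frac{3+8kd}M\le\frac{19k}M.$$

By (4), $R\le R_\tau\le U_{\tau,w}$ for every $w$. For the weight that Proposition 1 assigns to $f_\tau(x,\cdot)$, (4) also gives $U_{\tau,w}(x)\le R_\tau(x)+O(k^3/M)$.

Next, suppose that $\delta>0$. Rounding $\delta/\tau$ up to a multiple of $1/M$ raises $R_\tau(x)$ by at most $1/M$, because $r(x,\cdot)$ is nondecreasing. Values $\delta/\tau>1$ are not needed, since they give $R_\tau>1$, whereas $\delta/\tau=1/M$ gives $R_\tau\le1+1/M$. Hence $\min_{\tau\in\mathcal T}R_\tau(x)\le R(x)+1/M$, which proves (7).

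Finally, the smallest $k$ making the error in (7) at most $\eta$ has $M=O(\eta^{-1}\log^3(1/\eta))$. The bound on $N$ follows from Definition 1. ∎

### D. Solving the convex programs

We use the following sampling result [16], [17]. Let $K$ be a nonempty rational polytope and $\varphi$ a rational convex quadratic. One can sample, to total variation error $1/8$, from the density proportional to $\exp(-\varphi)$ on $K$, relative to its affine hull. The number of arithmetic operations is polynomial in the input size and in $\max_K\varphi-\min_K\varphi$.

The proof below turns optimization into sampling by replicating the noise. This device appears in [18], and the estimate on the sampled value is of the kind used in [19].

**Theorem 3.** *Suppose that Assumption 1 holds with rational data, and that $\tilde\xi$ is a rational linear image of a standard Gaussian vector. Let the norm be $\ell_1$, $\ell_\infty$, or a rational ellipsoidal norm. Given a nonempty rational polytope $X$ and $\eta,\beta\in(0,1/2)$, a randomized algorithm returns $\hat x\in X$ and a number $\hat R$ such that, with probability at least $1-\beta$,*

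$$R(\hat x)\le\hat R\le\inf_{x\in X}R(x)+\eta.$$

*It uses $\exp(\tilde O(\eta^{-d/4}))\cdot\operatorname{poly}(\text{input size},\log(1/\beta))$ arithmetic operations.*

*Proof.* It suffices to achieve error $O(\eta)$. Use the level chosen in Theorem 2.

First, replace each $\nu_i$ in (2) by a maximum of polynomially many rational affine functions, lying between $\nu_i$ and $(1+\eta)\nu_i$. For $\ell_1$ and $\ell_\infty$, the function $\nu_i$ already has this form. For an ellipsoidal norm, approximate a planar disc by a polygon. Replacing $\tau$ by $\tau/(1+\eta)$ shows that the modified $\inf_\tau R_\tau$ lies between $R$ and $(1+\eta)R$. Lemma 2 and Theorem 2 apply to it, since they use only that $\nu_i$ is convex and nonnegative. We may thus assume that (2) is polyhedral in $(x,\zeta)$.

Second, write $\tilde\zeta=C\tilde\chi$, with $C$ rational and $\tilde\chi$ standard Gaussian. Choose a cube of polynomial width that contains $\tilde\chi$ with probability at least $1-1/(2M^2)$. Given $(\tau,w)$, attach $(n+3)Mw(z)$ copies of $\chi$ to each $z\in\Gamma$. Let $K$ be the polytope of all tuples consisting of $x\in X$ and these copies, such that each copy lies in the cube and satisfies (2) at its grid point. If $K$ is nonempty, sample from the density on $K$ proportional to the product of the Gaussian densities of the copies. Keep the component $x$ as a candidate.

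Third, fix $x^*\in X$ with $R(x^*)\le\inf_XR+\eta$, and consider the pair $(\tau,w)$ assigned to $x^*$ in the proof of Theorem 2. Let $F_z(x)$ be the conditional probability of safety at grid point $z$. Let $\bar F_z(x)$ be the probability of the same event intersected with the cube. If $w(z)>0$, then $F_z(x^*)\ge w(z)\ge1/M$, so

$$\log\bar F_z(x^*)\ge\log F_z(x^*)-1/M.$$

In particular, the fiber of $K$ over $x^*$ is full-dimensional. Hence the $x$-component of an exact sample has density proportional to

$$\pi(x):=\mathbf 1\{x\in X\}\prod_{z:\,w(z)>0}\bar F_z(x)^{(n+3)Mw(z)}$$

on the affine hull of the projection of $K$. This function is log-concave [1]. Therefore

$$\int\sqrt{\pi(x)\pi(x^*)}\,dx\le\int\pi\Big(\frac{x+x^*}2\Big)dx\le2^n\int\pi(x)\,dx.$$

By Markov's inequality, an exact sample has $\pi(x)\ge4^{-n-3}\pi(x^*)$ with probability at least $7/8$. Our candidate thus has this property with probability at least $3/4$. Since $F_z\ge\bar F_z$, taking logarithms then gives

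$$R_\tau(x)\le U_{\tau,w}(x)\le U_{\tau,w}(x^*)+24k/M\le\inf_XR+O(\eta).$$

Finally, draw $O(\log(1/\beta))$ candidates for each pair. For each candidate, estimate $R_\tau(x)$ to accuracy $\eta$ by sampling $\tilde\xi$ and a uniform $u\in[0,1]$. By Hoeffding's inequality, $O(\eta^{-2}\log(N/\beta))$ samples per candidate make all estimates accurate with probability at least $1-\beta/2$. Return the candidate with the smallest estimate, and let $\hat R$ be that estimate plus $\eta$. ∎

## IV. Optimality of the Hierarchy

We now show that the exponent $d/4$ cannot be lowered. For $d=2$ we use the $\ell_\infty$ transport cost and a singular Gaussian. We do not determine whether a smaller exponent is possible for the Mahalanobis norm of [5]. Fix a rational $\epsilon_0\in(0,1/2)$. Constants in this section may depend on it.

### A. A family of hard instances

**Proposition 2.** *For $d\in\{1,2\}$ and every $n=J^d$ with $J\in\mathbb N$, one can construct in polynomial time a Gaussian instance with $m=4$ and $O(n)$ rows, with the following property. The risk takes a common value $\epsilon\le\epsilon_0$ on $\{0,1\}^n$, and*

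$$R(x)\ge\epsilon+c_0\,n^{-1-4/d}\sum_{j=1}^nx_j(1-x_j),\quad\forall x\in[0,1]^n, \tag{8}$$

*where $c_0>0$ does not depend on $n$.*

*Proof.* First, divide $[0,1]^d$ into $(J+2)^d$ cubes with centers $c_j$ and half-width $\rho:=1/(2J+4)$. Index by $1,\dots,n$ the *inner* cubes, meaning those that do not touch the boundary. Set $x_j:=0$ for the other cubes. For $z\in\mathbb R^d$, define

$$\psi_j(z):=\rho\,(\rho-\|z-c_j\|_\infty),\qquad\phi_x(z):=\min_j\big\{\|c_j\|_2^2-2c_j^\top z+x_j\psi_j(z)\big\}.$$

Note that $\phi_0(z)=\min_j\|z-c_j\|_2^2-\|z\|_2^2$. We claim that

$$\phi_x=\phi_0+\sum_{j=1}^nx_j\psi_j^+. \tag{9}$$

Let $c_j$ be a center nearest to $z$, let $l\ne j$, and put $\Delta:=\|z-c_l\|_2^2-\|z-c_j\|_2^2$. Every coordinate contributes a nonnegative amount to $\Delta$.

- If $j$ is inner, take a coordinate $i$ in which $c_j$ and $c_l$ differ, and let $t:=|z_i-c_{ji}|$. It contributes at least $(2\rho-t)^2-t^2\ge4\psi_j(z)\ge0$.
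- If $l$ is inner, then $t:=\|z-c_l\|_\infty\ge\rho$. A coordinate attaining $t$ contributes at least $t^2-(t-2\rho)^2=-4\psi_l(z)\ge0$, because $c_l$ has a neighbor on the side of $z$.

Hence $x_j\psi_j(z)-x_l\psi_l(z)\le\Delta/2$. The minimum defining $\phi_x(z)$ is therefore attained at $j$, which proves (9).

Second, let $\omega_0$ be a large integer constant and put $z_1:=\omega-\omega_0$. If $d=2$, put $z_2:=z_1+2s-1$. If $d=1$, only $s=0$ is used. Define

$$h_x(\omega,s):=\phi_x(z)-3z_1-21s-2.$$

Expanding each $\|\cdot\|_\infty$ writes $\phi_x$ as a minimum of $O(n)$ affine functions of $z$. Their partial derivatives lie in $[-3,1]$, and in each function at most one partial derivative depends on $x$. So $h_x$ is a minimum of pieces

$$b(x)-a(x)\,\omega-\sigma(x)\,s,$$

with $a,b,\sigma$ affine, and with $a\in[1,9]$ and $\sigma\ge19$ on $[0,1]^n$. In each piece, either $\sigma$ or $\sigma-2a$ is constant.

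Third, we turn these pieces into rows. Let $\tilde\xi:=(\tilde\omega,\tilde\zeta,0,0)$ with independent standard Gaussians $\tilde\omega,\tilde\zeta$, and let $e:=(1,0,1,0)$. For each piece, take the row

$$\big(a(x),\ 1,\ a(x)-a^0,\ \kappa\big)^\top\xi\le b(x).$$

Here $(a^0,\kappa):=(9,\sigma-10)$ if $\sigma$ is constant, and $(a^0,\kappa):=(0,\sigma-2a-1)$ otherwise. In both cases $\kappa$ is a nonnegative constant, the row has the form (1), and its $\ell_1$ norm is $\sigma(x)$.

Add the mirror image of each row, obtained by replacing $x$ with $\mathbf 1-x$ and negating the first and third entries. Add also the row $\xi_4\le1$. For $s\le1$, the event $\tilde\xi\in S(x,s)$ is then

$$\tilde\zeta\le\min\{h_x(\tilde\omega,s),\ h_{\mathbf 1-x}(-\tilde\omega,s)\}.$$

Each $h_x$ decreases in $\omega$, and $h_x(0,s)$ does not depend on $x$ by (9). Hence

$$1-r(x,s)=\int_0^\infty\big[\Phi(h_x(\omega,s))+\Phi(h_{\mathbf 1-x}(\omega,s))\big]\,\Phi'(\omega)\,d\omega. \tag{10}$$

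Moreover, $h_x(\omega,s)\ge\omega_0-\omega-24$ for $\omega\le\omega_0$ and $s\le1$. We can thus choose $\omega_0$, independently of $n$, so that $r(x,s)\le\epsilon_0/2$ for $s\le1$.

If $d=1$, then $R(x)=r(x,0)$. If $d=2$, take $\delta:=\epsilon_0/2$. On $(0,1]$, the function $\tau\mapsto R_\tau(x)$ is nonincreasing because $r\le\delta$ there. For $s>1$, the last row gives $r(x,s)=1$, so $R_\tau\ge R_1$ for $\tau>1$. Thus $R(x)=\delta+\int_0^1r(x,s)\,ds$. In both cases $R\le\epsilon_0$.

Finally, $z\in[0,1]^d$ implies $\omega\in[\omega_0,\omega_0+1]$, $s\in[0,1]$ and $h_x\in[-28,-1]$. By (9) and (10),

$$R(x)=\text{const}-\sum_{j=1}^n\big[G_j(x_j)+G_j(1-x_j)\big],\qquad G_j(t):=\int_{\text{cube }j}\Phi(h_0+t\psi_j)\,d\mu,$$

where $\mu$ has a density in $z$ that is bounded below independently of $n$. Since $\Phi''$ has a positive minimum on $[-28,-1]$, we have $G_j''\ge c_1\rho^{4+d}$ on $[0,1]$ for a constant $c_1>0$. Each bracket takes equal values at $0$ and $1$, and lies below that value by at least $c_1\rho^{4+d}x_j(1-x_j)$. As $\rho\ge n^{-1/d}/6$, this proves (8). ∎

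### B. Lower bounds

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. We use its following consequence, which comes from sparsification [20] and Dinur's quasi-linear PCP theorem [21].

There is a $\gamma_0>0$ such that, for every $\alpha<1$, no bounded-error algorithm with running time $\exp(O(n_0^\alpha))$ distinguishes the following two kinds of 3-CNF formulas with $n_0$ clauses: satisfiable ones, and ones in which every assignment violates at least $\gamma_0n_0$ clauses.

**Theorem 4.** *Let $d\in\{1,2\}$.*

1. *For every sufficiently small $\eta$, there are a Gaussian instance and an $\epsilon\le\epsilon_0$ such that every family of convex sets whose union lies between $\mathcal Z(\epsilon)$ and $\mathcal Z(\epsilon+\eta)$ has at least $\exp(\Omega(\eta^{-d/4}))$ members.*
2. *Assume the randomized ETH, and let $\alpha<d/4$. No algorithm for the instances of Theorem 3 finds $\hat x\in X$ with $R(\hat x)\le\inf_XR+\eta$, with probability at least $2/3$, in time $\exp(O(\eta^{-\alpha}))\cdot\operatorname{poly}(\text{input size})$.*

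*Proof.* First, we use a midpoint argument as in [22]. Apply Proposition 2 with the largest $n=J^d$ satisfying $c_0n^{-4/d}>16\eta$, so that $n=\Theta(\eta^{-d/4})$. By the Gilbert–Varshamov bound, $\{0,1\}^n$ contains at least $\exp(n/8)$ points at pairwise Hamming distance at least $n/4$. They all belong to $\mathcal Z(\epsilon)$. By (8), the midpoint of any two has risk greater than $\epsilon+\eta$. Hence no member of the family contains two of them.

Second, take a formula with $n_0$ clauses. Introduce a coordinate in $[0,1]$ for each occurrence of a literal, and pad with zero coordinates to dimension $n=J^d=\Theta(n_0)$. Define $X$ by three requirements: equal literals have equal values, opposite literals have values summing to one, and the values in each clause sum to at least one. If the formula is satisfiable, then $\inf_XR=\epsilon$.

Let $\eta:=c_2n^{-4/d}$. For a satisfiable formula, (8) shows that an $\eta$-optimal point has $\sum_j\hat x_j(1-\hat x_j)\le c_2n/c_0$. Round each Boolean variable to a nearest integer. Every violated clause contains a coordinate in $[1/3,1/2]$, which contributes at least $2/9$ to this sum. For a small enough constant $c_2$, fewer than $\gamma_0n_0$ clauses are violated. Counting them would distinguish the two kinds of formulas in time $\exp(O(n_0^{4\alpha/d}))\operatorname{poly}(n_0)$, contradicting the ETH. ∎

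## V. An Application to OPF

### A. The system-wide model

We follow the DC model of [3], [5]. Let $\tilde\xi$ collect the nodal forecast errors, and let $\tilde\omega=\mathbf 1^\top\tilde\xi$. Generator $j$ produces $\bar p_j-\alpha_j\tilde\omega$. The decision $x=(\bar p,\alpha)$ ranges over the polytope $X$ given by $\bar p,\alpha\ge0$, $\mathbf 1^\top\alpha=1$ and nominal power balance.

Let $\bar w$ be the vector of forecast renewable outputs minus loads, and let $H_l$ be the vector of power transfer distribution factors of line $l$. The system is safe when

$$P_j^{\min}\le\bar p_j-\alpha_j\tilde\omega\le P_j^{\max},\quad\forall j,$$

$$f_l^{\min}\le H_l^\top(\bar p+\bar w)+H_l^\top\tilde\xi-(H_l^\top\alpha)\,\tilde\omega\le f_l^{\max},\quad\forall l.$$

Every inequality has the form (1) with $e=\mathbf 1$. So do the flow limits after any line outage that leaves the network connected.

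Let $\mathrm{OPT}(\epsilon)$ be the infimum of the convex quadratic fuel cost over $X\cap\mathcal Z(\epsilon)$. By Theorem 1, the single convex program over $X\cap\hat{\mathcal Z}(\epsilon/c)$ has value at most $\mathrm{OPT}(\epsilon/c)$, and each of its feasible points has system-wide risk at most $\epsilon$. Theorem 3 gives arbitrary accuracy.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\mathrm{OPT}(\epsilon-\eta)<\infty$, and let $\gamma\in(0,1/2)$. With probability at least $2/3$, one can find a dispatch with worst-case system-wide risk at most $\epsilon$ and cost at most $\mathrm{OPT}(\epsilon-\eta)+\gamma$. This takes*

$$\exp(\tilde O(\eta^{-d/4}))\cdot\operatorname{poly}(\text{input size},\log(1/\gamma))$$

*arithmetic operations.*

*Proof.* Replace the cost by a lifted polyhedral approximation with error at most $\gamma/3$ on $X$. Its size is polynomial in the input size and $\log(1/\gamma)$ [23]. Bisect on an upper bound for this cost, to precision $\gamma/3$. At each step, apply Theorem 3 to the resulting polytope if it is nonempty, and accept if $\hat R\le\epsilon$. Choose $\beta$ so that all calls succeed with probability at least $2/3$. Then every accepted point lies in $\mathcal Z(\epsilon)$, and every bound above $\mathrm{OPT}(\epsilon-\eta)+\gamma/3$ is accepted. ∎

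### B. Sharpness on star networks

For $\delta=0$, any system (1) with $x$ in a bounded convex set embeds in an OPF instance. Choose $L>0$ bounding all $|a_i(x)|$, and put $\lambda:=1/(2Lq)$. Take a star network with one leaf per row and a large common line limit $f^{\max}$. Give leaf $i$ the forecast error $\lambda(t_i^\top\tilde\xi+L\tilde\omega)$ and a generator with

$$\alpha_i=\lambda(L-a_i(x))\in[0,1/q],\qquad\bar p_i=f^{\max}-\lambda b_i(x)\ge0.$$

The hub carries the load, a generator supplying the remaining output and participation, and a forecast error that makes the total equal to $\tilde\omega$. The flow from leaf $i$ to the hub is

$$f^{\max}+\lambda\big(A_i(x)^\top\tilde\xi-b_i(x)\big),$$

so its upper limit is exactly row $i$. Leave all other limits infinite.

The map $x\mapsto(\bar p,\alpha)$ is affine, and preimages of convex sets under it are convex. Hence the factor 3 in Theorem 1 and the exponent $1/4$ in Theorem 2 are optimal already for OPF on star networks. The running-time bound in Theorem 4 transfers as well when linear side constraints on $(\bar p,\alpha)$ are allowed.
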